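\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\vel}{\mathsf v}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Continuous-Time Naive Planning beyond One-Dimensional Progress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A naive time-inconsistent agent makes an optimal plan, follows it for an instant, and plans again. Akagi et al.\ solved this model for one-dimensional progress toward a single goal. When goals or routes compete, the preferred direction is discontinuous, and it is unclear whether the model defines any behavior. We consider positive $C^2$ discount functions and finite-horizon tasks satisfying compactness, boundedness and semicontinuity conditions. These allow branching, loss of progress and, with relaxed controls, degenerate noise. We prove that increasingly frequent replanning has limit points, and that each is naive in the sense that the total regret of the agent's selves vanishes. The naive behaviors are exactly the minimizers of one time-consistent functional. For deterministic tasks in $\R^d$, with a smooth uniformly convex effort cost obeying growth conditions and any bounded upper semicontinuous terminal reward, a trajectory that follows the initial directions of optimal plans exists from every initial state and is unique from almost every one. On networks with a power cost, terminal rewards and a strictly declining discount rate, the reward at which the agent aims can only fall, and its speed satisfies a closed formula. There, the cheapest non-exploitative reward for reaching a target is determined by a shortest path.
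\end{abstract}

\section{Introduction}

Few long-term tasks have only one route and one goal. A student chooses between an ambitious thesis and a modest one. An employee divides effort among several projects, and a patient in an exercise program may lose ground. Before choosing rewards for such a task, a designer needs to know what a time-inconsistent person will do in it.

The standard description of a person unaware of their inconsistency is the \emph{naive} agent \cite{strotz,pollak}, who keeps acting on the plan that currently looks best. Akagi et al.\ \cite{source} study it in continuous time: the agent's velocity is the initial velocity of a trajectory of least perceived cost. For nondecreasing progress on a line with one goal, they obtain the trajectory explicitly and derive optimal interventions. They regard the one-dimensional setting as essential for tractability, and name branching, uncertainty and decreasing progress as beyond their model.

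Outside that setting, even the existence of the behavior is in doubt. Where two plans tie, the preferred velocity jumps. If each plan leads into the region where the other is preferred, frequent replanning makes the agent oscillate, and the limiting velocity belongs to neither plan. This happens when preferences depend on the state. Take effort cost $v^2$, horizon $2$ and no discounting, and let an agent at $\xi\in\R$ value prizes at $\pm1$ at $10\mp3\xi$. For $t<1$ and small $\xi\ne0$, the agent heads for the opposite side, while its optimal velocities at $0$ are nonzero. No trajectory starts from $0$. We show that inconsistency caused by discounting has a structure that rules this out.

Our first contribution is an existence theorem for tasks satisfying conditions (T1)--(T3) of Section~\ref{sec:model}. These require neither a smooth state space nor unique optimal plans. We show that one scalar index of the current plan is monotone up to a bounded drift. It follows that every limit of replanning has vanishing total regret, which is our general definition of naive behavior (Theorem~\ref{thm:exist}).

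Our second contribution is a variational principle for the \emph{realized} behavior. Under the same conditions, the continuum of reoptimizations is equivalent to a single problem: that of an exponential discounter who bears one additional running cost (Theorem~\ref{thm:var}).

Our third contribution is well-posedness for deterministic tasks in $\R^d$ with a smooth, uniformly convex effort cost obeying growth conditions. The reward may be discontinuous. Here our definition agrees with the initial-velocity rule of \cite{source}, with ties broken arbitrarily. A trajectory exists from every initial state. From almost every initial state it is unique, so replanning converges to it whatever the time grid and the tie-breaking (Theorem~\ref{thm:smooth}). Uniqueness is the most delicate of our results.

Our fourth contribution shows that explicit solutions do not require one dimension. We keep the power cost of \cite{source}, assume a strictly declining discount rate, and allow any network with rewards on the final state. The agent never raises its aim and never travels farther than it first planned. Its speed satisfies a formula that does not involve the geometry (Theorem~\ref{thm:net}). This solves the non-exploitative goal-setting problem on networks (Theorem~\ref{thm:design}).

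Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:prop} states its properties, and Section~\ref{sec:goal} treats goal setting. Section~\ref{sec:concl} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

\paragraph{Planning on graphs and progress-based tasks.}
Kleinberg and Oren \cite{ko} introduced naive planning on graphs. In their model the agent can incur exponentially more cost than necessary, and motivating it by deleting edges is NP-hard \cite{tang,albers}. Progress-based tasks were introduced to recover explicit solutions, first in discrete time \cite{akagi24} and then in continuous time \cite{akagi25,source}. Theorem~\ref{thm:net} extends the trajectory formula of \cite{source} for generalized hyperbolic discounting from one edge to any network.

\paragraph{Continuous-time models.}
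Obtaining naive behavior as a limit of replanning goes back to Pollak \cite{pollak}. Chen and Zhou \cite{chen} carry this out for mean--variance portfolio choice, a source of inconsistency that we do not cover. Mar\'in-Solano and Navas \cite{marin} compute naive policies from smooth value functions. Barro \cite{barro} found an equivalence with exponential discounting for sophisticated consumers with logarithmic utility. For sophisticated agents, existence is difficult: Ekeland and Lazrak \cite{ekeland} state a local result for analytic data, and continuous equilibria can fail to exist for smooth degenerate diffusions \cite{degenerate}. We know of no earlier general existence or uniqueness theorem for naive agents whose optimal plans jump.

\paragraph{Discontinuous differential equations.}
Theorem~\ref{thm:exist} is related to the existence theorem of Bressan, Cellina and Colombo \cite{bcc} for nonconvex inclusions contained in a subdifferential. Theorem~\ref{thm:var} resembles De Giorgi's characterization of gradient flows by an energy inequality \cite{ags}, and it uses an envelope argument of the kind in \cite{milgrom}.

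The theory of vector fields of bounded variation \cite{ambrosio,bb} gives uniqueness among flows that do not concentrate measure. This is weaker than uniqueness of trajectories from almost every point, which can fail even for Sobolev fields \cite{bcd}. The stronger property is known for $W^{1,p}$ fields with $p>d$ and bounded divergence \cite{cc}, and for one-sided Lipschitz fields \cite{ls}. The latter class essentially covers Theorem~\ref{thm:smooth}(b) for the cost $|v|^2$. For general costs, our field need not belong to either class. We borrow the use of measures on curves from \cite{ambrosio} and of a Lipschitz backward flow from \cite{ls}.

\section{Model Definition}\label{sec:model}

\subsection{Tasks}
Fix a horizon $T>0$. A \emph{task} has a nonempty metric space $\cX$ of \emph{plans}, each a complete course of action on $[0,T]$. A plan $x$ has an integrable cost rate $\ell_x\ge0$ and a reward $r_x\in[0,R]$ paid at time $T$.

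For each $s\in[0,T]$, the space $\cX$ is partitioned into closed classes. The class $\cY_{s,x}$ of $x$ consists of the plans still available after following $x$ until time $s$. The classes shrink as $s$ grows, from $\cY_{0,x}=\cX$ to $\cY_{T,x}=\{x\}$. If $y\in\cY_{s,x}$, then $\ell_y=\ell_x$ on $[0,s]$.

\subsection{Perceived Cost}
The discount function $\gamma\in C^2[0,T]$ is positive, with $\gamma(0)=1$. Put
\[
\mu=-\gamma'(0),\qquad k=\mu\gamma+\gamma'.
\]
Then $k(0)=0$, and $k\equiv0$ exactly for exponential discounting. The main example is generalized hyperbolic discounting, $\gamma(s)=(1+\lambda s)^{-\mu/\lambda}$ with $\lambda,\mu>0$. For a function $\phi$, write
\[
\langle\phi,y\rangle_t=\int_t^T\phi(s-t)\ell_y(s)\,ds-\phi(T-t)r_y .
\]
The agent at time $t$, called \emph{self $t$}, has perceived cost $\cP_t[y]=\langle\gamma,y\rangle_t$. A plan is \emph{optimal at $(t,x)$} if it minimizes $\cP_t$ over $\cY_{t,x}$.

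\subsection{Agent Behavior Model}
Given a partition $0=s_0<\dots<s_N=T$, let $y_0$ minimize $\cP_0$, and let $y_j$ be any optimal plan at $(s_j,y_{j-1})$. We call $y_N$ a \emph{replanning outcome}.

A general task has no velocities, so we express continuous replanning through costs. For $t\le s$, define the \emph{regret}
\[
\Reg(t,s,x)=\min_{\cY_{s,x}}\cP_t-\min_{\cY_{t,x}}\cP_t\ \ge0 .
\]
This is what self $t$ loses if it must follow $x$ until $s$ before choosing freely. A replanning outcome has zero regret on every interval of its own partition. We call $x$ \emph{naive} if
\[
\sum_i\Reg(t_{i-1},t_i,x)\longrightarrow0
\]
as the mesh of the partition $(t_i)$ of $[0,T]$ tends to zero.

\subsection{Assumptions and Examples}
Let $\cX_b=\{x:\int_0^T\ell_x\le b\}$. We use the following conditions.
\begin{itemize}
\item[(T1)] Each $\cX_b$ is compact. On it, $-r_x$ and $\int_t^T\phi\,\ell_x$ are lower semicontinuous in $x$, for every $t$ and every continuous $\phi\ge0$.
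\item[(T2)] There is a constant $B$ such that every $\cY_{s,x}$ contains a plan $y$ with $\int_s^T\ell_y\le B$.
\item[(T3)] For each $b$, $\Reg$ is lower semicontinuous on $\{0\le t<s\le T\}\times\cX_b$.
\end{itemize}
In the first two examples, plans are absolutely continuous paths of finite cost from a fixed initial state, with the topology of uniform convergence. The reward is $r_x=r(x(T))$, where $r$ is any upper semicontinuous function with values in $[0,R]$.

\paragraph{Smooth tasks.}
The state lies in $\R^d$, and $\ell_x(t)=c(t,x(t),\dot x(t))$. The function $c(t,\xi,v)\ge0$ is $C^3$. For each $M$, it and its derivatives up to order three are bounded on $\{|v|\le M\}$. For some constants $c_0,C_0>0$,
\[
c_{vv}\ge c_0I,\qquad |c_\xi|+|c_v|\le C_0(1+c).
\]
Conditions (T1)--(T3) are verified in Section~\ref{sec:proofs}.

\paragraph{Networks.}
The state space is either a proper geodesic metric space, or a finite directed graph whose edges are segments of positive length that can be traversed only forward. The cost rate is $\sigma^\alpha$, where $\sigma$ is the speed and $\alpha>1$. We write $\dist(\xi,z)$ for the length of a shortest route from $\xi$ to $z$. Conditions (T1) and (T2) always hold, and (T3) holds on geodesic spaces. On directed graphs (T3) can fail, and we prove existence separately.

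\paragraph{Uncertain progress.}
Consider a controlled diffusion with a compact action set. Its coefficients are bounded, continuous and uniformly Lipschitz in the state, and the noise may be degenerate. The running cost and terminal reward are bounded, continuous and nonnegative. A plan is a joint law of the state and a relaxed control. The class $\cY_{s,x}$ consists of the laws that agree with $x$ up to time $s$, and $\ell_x,r_x$ are expectations.

The set of these laws is weakly compact and dynamic programming holds \cite{elkaroui}. Thus $\min_{\cY_{s,x}}\cP_t$ is the expectation under $x$ of the discounted cost on $[t,s]$ plus a bounded continuous value function. This gives (T1)--(T3).

\section{Properties of the Model}\label{sec:prop}

\subsection{Existence and a Variational Principle}

\begin{theorem}\label{thm:exist}
Assume \textup{(T1)--(T3)}. Every sequence of replanning outcomes whose meshes tend to zero has a convergent subsequence, and the limit of any such subsequence is naive. In particular, a naive plan exists.
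\end{theorem}

To describe all naive plans, define
\begin{align*}
U(t,x)&=\min\{\langle k,y\rangle_t: y\text{ is optimal at }(t,x)\},\\
\cA[x]&=\int_0^Te^{-\mu t}\bigl(\ell_x(t)+U(t,x)\bigr)\,dt-e^{-\mu T}r_x .
\end{align*}

\begin{theorem}\label{thm:var}
Assume \textup{(T1)} and \textup{(T2)}. Then $\cA[x]\ge\min_{\cX}\cP_0$ for every plan $x$. There is a constant $C$, depending only on $\gamma,T,R,B$, for which the following are equivalent.
\begin{itemize}
\item[(a)] The plan $x$ is naive.
\item[(b)] $\cA[x]=\min_{\cX}\cP_0$.
\item[(c)] Every partition satisfies $\displaystyle\sum_i\frac{\Reg(t_{i-1},t_i,x)}{t_i-t_{i-1}}\le C$.
\end{itemize}
If \textup{(T3)} also holds, the naive plans are exactly the minimizers of $\cA$.
\end{theorem}

The term $U(t,x)$ depends only on the history up to $t$. For smooth tasks and networks, it depends only on $(t,x(t))$. Hence $\cA$ is the objective of a time-consistent agent with discount rate $\mu$, and $U$ acts as a cost of anticipating the current plan. Computing $U$ still requires solving the selves' problems, but no differential equation for the realized path remains. Part (c) bounds the total regret by $C$ times the mesh, regardless of the dimension of the task or the number of goals.

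\subsection{Uniqueness of the Agent's Trajectory}

\begin{theorem}\label{thm:smooth}
Consider a smooth task.
\begin{itemize}
\item[(a)] A plan $x$ is naive if and only if, for almost every $t$, some optimal plan $y$ at $(t,x)$ has $\dot y(t+)=\dot x(t)$. Such a trajectory exists from every initial state.
\item[(b)] From Lebesgue-almost every initial state, there is exactly one naive trajectory. From each such state, every sequence of replanning outcomes whose meshes tend to zero converges to it uniformly.
\end{itemize}
\end{theorem}

The exceptional set cannot be removed: an agent starting midway between two equal, sufficiently large prizes can pursue either. Outside that set no tie-breaking rule is needed, even for an agent who meets ties and changes goals along the way.

\subsection{Closed Formula on Networks}
Following \cite{source}, define for $t<T$
\begin{gather*}
\Gamma(t)=\int_0^{T-t}\gamma(s)^{-\frac1{\alpha-1}}\,ds,\qquad
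\zeta(t)=\gamma(T-t)\Gamma(t)^{\alpha-1},\\
q(t)=\exp\Bigl(-\int_0^t\frac{ds}{\Gamma(s)}\Bigr),\qquad
f_T(t)=\frac{q(t)^\alpha}{\zeta(t)} .
\end{gather*}
Since $\Gamma(t)=T-t+O((T-t)^2)$, the function $|\dot q|=q/\Gamma$ is bounded, and $q$ and $f_T$ tend to zero at $T$. An \emph{optimal target} is the endpoint of an optimal plan.

\begin{theorem}\label{thm:net}
Consider a network, and suppose that $-\gamma'/\gamma$ is strictly decreasing.
\begin{itemize}
\item[(a)] For every naive trajectory, there are nonnegative, nonincreasing, right-continuous functions $\rho,\theta$ on $[0,T)$ with the following properties. For almost every $t$, some optimal target has reward $\rho(t)$ and lies at distance $q(t)\theta(t)$, and the agent's speed is $q(t)\theta(t)/\Gamma(t)$. For all $t<T$,
\begin{equation}\label{eq:closed}
\theta(t)^\alpha=\theta(0)^\alpha+\int_{(0,t]}\frac{d\rho(s)}{f_T(s)} .
\end{equation}
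The length of the trajectory is at most $\theta(0)$, which is the distance to an optimal target at time $0$.
\item[(b)] If $r$ is positive at only $n$ points, a naive trajectory exists, including on directed graphs. Every naive trajectory then consists of at most $n+1$ shortest routes.
\end{itemize}
\end{theorem}

The hypothesis holds for generalized hyperbolic discounting. The function $\rho$ is the reward at which the agent aims. The agent moves at the speed that the one-dimensional model prescribes for the goal $\theta(t)$. The geometry and the rewards determine only the initial aim, and when and how far it falls. Abandonment in \cite{source} is the case in which $\rho$ jumps once, to zero. The proof of (b) constructs a trajectory explicitly.

\section{Optimal Goal-setting Problem on Networks}\label{sec:goal}

A designer wants the agent to finish at a point $z$ at distance $L\in(0,\infty)$ from the start. The designer chooses any upper semicontinuous reward function with values in $[0,R]$. The designer may also replace the network by any network in which $z$ is no closer to the start, for example by deleting or lengthening edges. An outcome is \emph{non-exploitative} if $\rho$ is constant, so that the agent never gives up the reward that drew its effort.

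\begin{theorem}\label{thm:design}
Suppose that $-\gamma'/\gamma$ is strictly decreasing.
\begin{itemize}
\item[(a)] Some intervention has a non-exploitative naive trajectory ending at $z$ if and only if
\[
R\ge L^\alpha\max_{0\le t<T}f_T(t).
\]
A single prize $R$ at $z$ on the original network suffices. If the inequality is strict, every naive trajectory under this prize ends at $z$.
\item[(b)] Under any intervention, exploitative or not, every naive trajectory has length at most $(R/f_T(0))^{1/\alpha}$.
\end{itemize}
\end{theorem}

The network enters the optimal reward only through a shortest path. This differs from the hardness results of \cite{tang,albers} because our agent sets its own pace and all edges share one cost exponent. For generalized hyperbolic discounting, \cite{source} shows that $f_T$ is largest at $0$ when $T$ is below an explicit threshold. For those horizons, no arrangement of decoy rewards on any network improves on a single attainable prize.

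\section{Conclusion}\label{sec:concl}

Under (T1)--(T3), naive behavior in continuous time exists and solves a single time-consistent problem. On smooth tasks it is unique from almost every initial state. On networks with power costs and a declining discount rate, it keeps the explicit form found in \cite{source}.

Some questions remain. Our uniqueness theorem excludes constraints on the motion and the costs $|v|^\alpha$ with $\alpha\ne2$. We do not treat lump-sum rewards before the deadline, or discontinuous discount functions such as the quasi-hyperbolic one. Optimal design when edges have different cost exponents is also left open.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line.

\subsection{Preliminary Estimates}
Define
\[
J(t,y)=\int_0^te^{-\mu s}\ell_y(s)\,ds+e^{-\mu t}\cP_t[y].
\]
For $t\le s$, the functions $J(t,\cdot)$ and $\cP_t$ have the same minimizers on $\cY_{s,x}$. Since $\gamma(0)=1$ and $k(0)=0$,
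\begin{equation}\label{eq:J}
\partial_tJ=-e^{-\mu t}\langle k,y\rangle_t,\qquad
\partial_t^2J=e^{-\mu t}\langle\mu k+k',y\rangle_t .
\end{equation}
Both derivatives are bounded by $C(R+\int_t^T\ell_y)$. Any $y\in\cY_{s,x}$ that self $t$ weakly prefers to the plan in (T2) satisfies
\begin{equation}\label{eq:B}
\int_s^T\ell_y\le\frac{\max\gamma}{\min\gamma}\,(B+R).
\end{equation}
Together with (T1), this shows that the minima defining $\Reg$ are attained.

For smooth tasks and networks, (T1) follows from the Arzel\`a--Ascoli theorem and lower semicontinuity of convex integral costs. Standing still gives (T2). The first minimum in $\Reg$ is lower semicontinuous in $(t,s,x)$, since minimizers converge along a subsequence to a member of the limiting class. The second depends only on $(t,x(t))$, and we denote it by $W(t,x(t))$. Thus (T3) holds whenever $W$ is continuous for $t<T$. This follows from \eqref{eq:semi} for smooth tasks and from \eqref{eq:Wnet} for geodesic spaces.

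\begin{lemma}\label{lem:concave}
Let $\phi$ be locally absolutely continuous on an interval. Suppose that, for almost every $s$, we have $\phi(t)\le\phi(s)-(s-t)\phi'(s)$ for all $t<s$. Then $\phi$ is concave.
\end{lemma}
\begin{proof}
For fixed $t$, the slope $(\phi(s)-\phi(t))/(s-t)$ has nonpositive derivative at almost every $s>t$. It is therefore nonincreasing in $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
\begin{proof}
Let $x=y_N$ be a replanning outcome. The plans $y_j$ and $y_{j+1}$ are both available to self $s_j$ and to self $s_{j+1}$. Hence
\begin{equation}\label{eq:reveal}
J(s_j,y_j)\le J(s_j,y_{j+1}),\qquad J(s_{j+1},y_{j+1})\le J(s_{j+1},y_j).
\end{equation}
The second inequality, \eqref{eq:J} and \eqref{eq:B} give
$J(s_{j+1},y_{j+1})\le J(s_j,y_j)+C(s_{j+1}-s_j)$.
So all $y_j$ lie in one compact set $\cX_b$ that does not depend on the partition. This gives convergent subsequences.

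Choose $K$ bounding both derivatives in \eqref{eq:J} on $\cX_b$. Each function $F_j(t)=J(t,y_j)-Kt^2/2$ is concave. Put $g_j=F_j'(s_j)$, and define
\[
F=\min(F_j,F_{j+1})\quad\text{on }[s_j,s_{j+1}].
\]
By \eqref{eq:reveal}, $F$ is well defined and $F(s_j)=F_j(s_j)$. Since $F\le F_j$ on both intervals adjacent to $s_j$, we have $F'(s_j-)\ge g_j\ge F'(s_j+)$. Thus $F$ is concave on $[0,T]$, with supergradient $g_j$ at $s_j$. In particular, the $g_j$ are nonincreasing and uniformly bounded.

For $i<j$, concavity of $F_j$ and of $F$ gives
\[
F_j(s_i)\le F(s_j)-(s_j-s_i)g_j\le F(s_i)+(s_j-s_i)(g_i-g_j).
\]
As $y_j\in\cY_{s_j,x}$, it follows that
\[
e^{-\mu s_i}\Reg(s_i,s_j,x)\le(s_j-s_i)(g_i-g_j).
\]
By telescoping, $\sum_i\Reg(t_{i-1},t_i,x)/(t_i-t_{i-1})\le C$ for every partition $(t_i)$ made of replanning times.

Now let the outcomes converge and the meshes tend to zero. Approximate any fixed partition by replanning times. By (T3), the limit satisfies the same bound. Its total regret on any partition is at most $C$ times the mesh, so it is naive.
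\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
\begin{proof}
Fix $x$. For $t\le s$, let $V(t,s)=\min_{\cY_{s,x}}J(t,\cdot)$ and $w(t)=V(t,t)$. Then
\[
V(t,s)-w(t)=e^{-\mu t}\Reg(t,s,x),\qquad w(0)=\min_{\cX}\cP_0,\qquad w(T)=J(T,x).
\]
By \eqref{eq:B}, all the minimizers lie in one set $\cX_b$. Let $K$ bound both derivatives in \eqref{eq:J} on it.

\emph{The envelope formula.}
Suppose that $y_n\in\cY_{s,x}\cap\cX_b$ and $J(s,y_n)\to w(s)$. A subsequence converges to an optimal plan $y$. For large $M$, both functions $M\gamma\pm k$ are nonnegative, so both functionals $\langle M\gamma\pm k,\cdot\rangle_s$ are lower semicontinuous. Since $\cP_s[y_n]\to\cP_s[y]$, we get $\langle k,y_n\rangle_s\to\langle k,y\rangle_s$ along the subsequence. In particular, the minimum defining $U$ is attained. Put
\[
g(s)=-e^{-\mu s}U(s,x)=\max\{\partial_tJ(s,y):y\text{ is optimal at }(s,x)\}.
\]
Taylor's formula for a maximizing $y$ gives
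\begin{equation}\label{eq:tangent}
w(t)\le V(t,s)\le w(s)-(s-t)g(s)+\tfrac K2(s-t)^2\qquad(t\le s).
\end{equation}
If $y_h$ attains $V(s-h,s)$, then
\[
w(s)\le J(s,y_h)\le V(s-h,s)+h\,\partial_tJ(s,y_h)+Kh^2 .
\]
Hence $J(s,y_h)\to w(s)$, and the compactness argument above gives $\limsup_{h\to0}\partial_tJ(s,y_h)\le g(s)$. Together with \eqref{eq:tangent}, this proves
\begin{equation}\label{eq:envelope}
\lim_{h\downarrow0}\frac{w(s)-V(s-h,s)}h=g(s).
\end{equation}
The quotients are bounded by $K$. For each $h\ge0$, the function $V(s-h,s)+Ks$ is nondecreasing in $s$. Thus $g$ is measurable and $w(t)+Kt$ is nondecreasing.

By \eqref{eq:tangent}, $w'\ge g$ almost everywhere. Therefore
\begin{equation}\label{eq:gap}
\cA[x]-\min_{\cX}\cP_0=w(T)-w(0)-\int_0^Tg\ \ge0 .
\end{equation}
Equality holds if and only if $w$ is absolutely continuous and $w'=g$ almost everywhere.

\emph{(a) implies (b).}
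Every partition satisfies
\[
w(T)-w(0)=\sum_i\bigl[w(t_i)-V(t_{i-1},t_i)\bigr]+\sum_ie^{-\mu t_{i-1}}\Reg(t_{i-1},t_i,x).
\]
Take as interior points those of $\vartheta+h\mathbb Z$, and average over $\vartheta\in(0,h)$. The second sum tends to zero uniformly in $\vartheta$. The first has average
\[
\frac1h\int_h^T\bigl[w(s)-V(s-h,s)\bigr]\,ds+O(h).
\]
This tends to $\int_0^Tg$ by \eqref{eq:envelope} and dominated convergence.

\emph{(b) implies (c).}
By \eqref{eq:J} and \eqref{eq:B}, $g$ is bounded in terms of $\gamma,T,R,B$. Equality in \eqref{eq:gap} then bounds $\int_0^T\ell_x$, and hence $K$, in the same terms. By \eqref{eq:tangent} and Lemma~\ref{lem:concave}, the Lipschitz function $\bar w(t)=w(t)-Kt^2/2$ is concave. For almost every $s$ and all $t<s$, \eqref{eq:tangent} also gives
\[
e^{-\mu t}\Reg(t,s,x)\le\bar w(s)-\bar w(t)-(s-t)\bar w'(s)
\le(s-t)\bigl(\bar w'(t+)-\bar w'(s+)\bigr).
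\]
Regret is nondecreasing in $s$, so the outer inequality extends to every $s<T$ by approximation from the right. Dividing by $s-t$ gives a telescoping sum. On the last interval, \eqref{eq:tangent} gives $\Reg(t,T,x)\le C(T-t)$. This proves (c).

Clearly (c) implies (a). Under (T3), Theorem~\ref{thm:exist} shows that the lower bound on $\cA$ is attained.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}(a)}
\begin{proof}
Fix $S<T$; constants may now depend on $S$. Let $y$ be optimal from $P=(t,\xi)$, where $t\le S$. It minimizes the cost integral among paths with its own endpoints. The growth condition on $c$ implies the Euler--Lagrange equation in integral form, by the Tonelli--Morrey theorem \cite{clarke}. Thus $\gamma(s-t)c_v$ is absolutely continuous along $y$, with derivative $\gamma(s-t)c_\xi$.

By \eqref{eq:B}, this derivative is bounded in $L^1$, and $|\dot y|\le C$ at some time. So $c_v$ is bounded along $y$. Uniform convexity shows that $y$ is $C^2$ and $|\dot y|\le C$ throughout.

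We use the usual comparison for semiconcavity \cite{cs}. For $P'=(t',\xi')$ with $t'\in[0,S]$ and $|P'-P|\le1$, consider the path
\[
t'+\vartheta(T-t')\longmapsto y\bigl(t+\vartheta(T-t)\bigr)+(1-\vartheta)(\xi'-\xi),\qquad0\le\vartheta\le1 .
\]
It has the same endpoint as $y$. Its perceived cost $\Phi_y(P')$ for self $t'$ is uniformly bounded in $C^2$. Moreover, $\Phi_y\ge W$, with equality at $P$. Since $W$ is bounded,
\begin{equation}\label{eq:semi}
W(P')\le W(P)+\nabla\Phi_y(P)\cdot(P'-P)+C|P'-P|^2
\end{equation}
for all $P,P'\in[0,S]\times\R^d$. So $W$ is Lipschitz there, (T3) holds, and a naive trajectory exists. The first variation formula gives
\[
\nabla_\xi\Phi_y(P)=-c_v,\qquad
\partial_t\Phi_y(P)=c_v\cdot v-c-\langle\gamma',y\rangle_t ,
\]
where $v=\dot y(t+)$, and $c,c_v$ are evaluated at $(t,\xi,v)$.

Let $x$ be any plan. Its function $w$ is locally absolutely continuous on $[0,T)$. As $t\to T$, the endpoints of optimal plans tend to $x(T)$ by \eqref{eq:B}. Upper semicontinuity of $r$ then gives $w(T-)\ge w(T)$. Since $w(t)+Kt$ is nondecreasing, $w$ is absolutely continuous on $[0,T]$.

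At almost every $t$, the derivative of $W$ along $x$ equals that of each touching function $\Phi_y$. Hence, for \emph{every} optimal $y$,
\[
w'(t)=\partial_tJ(t,y)+e^{-\mu t}\bigl[c(t,x,\dot x)-c(t,x,v)-c_v(t,x,v)\cdot(\dot x-v)\bigr].
\]
The bracket is nonnegative, and it vanishes exactly when $v=\dot x(t)$. Thus $w'(t)=g(t)$ if and only if some optimal plan has initial velocity $\dot x(t)$. Theorem~\ref{thm:var} and \eqref{eq:gap} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}(b)}
\begin{proof}
It suffices to prove uniqueness on $[0,S]$ for each fixed $S<T$. Convergence of replanning then follows from Theorem~\ref{thm:exist}.

Let $-u$ be the infimum of all the paraboloids on the right of \eqref{eq:semi}. Then $u$ extends $-W$ from $[0,S]\times\R^d$ to $\R^{1+d}$, and $u+C|P|^2$ is convex. Its subdifferential $\partial u$ has closed graph and is bounded on bounded time intervals. It satisfies
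\begin{equation}\label{eq:mono}
(Q-Q')\cdot(P-P')\ge-C|P-P'|^2\qquad\bigl(Q\in\partial u(P),\ Q'\in\partial u(P')\bigr).
\end{equation}
Write $Q_\xi$ for the last $d$ coordinates of $Q$. Let $\vel(P,\cdot)$ be the inverse of $c_v(P,\cdot)$. The function $\vel(P,p)$ and its first derivatives are bounded for bounded $p$, and $\vel_p$ is symmetric positive definite. A \emph{solution} is a Lipschitz curve on $[0,S]$ such that, for almost every $t$,
\[
\dot x(t)=\vel\bigl((t,x(t)),Q_\xi\bigr)\quad\text{for some }Q\in\partial u(t,x(t)).
\]
Solutions have uniformly bounded speed. By part (a), naive trajectories are solutions. We prove that at most one solution starts from almost every $a\in\R^d$.

\medskip
\emph{Step 1: almost every state has a good solution.}
For a solution $x$, put
\[
\omega_\delta(t)=\diam\partial u\bigl(B_\delta(t,x(t))\bigr),\qquad
\Lambda(x)=\liminf_{\delta\downarrow0}\frac1\delta\int_0^S\omega_\delta(t)\,dt ,
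\]
where $B_\delta$ is an open ball in $\R^{1+d}$. Call $x$ \emph{good} if
\begin{itemize}
\item[(i)] $\Lambda(x)<\infty$;
\item[(ii)] $\dim\partial u(t,x(t))\le1$ for all $t\in[0,S]$;
\item[(iii)] $u(0,\cdot)$ is differentiable at $x(0)$.
\end{itemize}

Let $u_n$ be mollifications of $u$, and let $b_n(P)=\vel(P,\nabla_\xi u_n(P))$. These fields are uniformly bounded. Since $\nabla_\xi^2u_n\ge-CI$, they satisfy $\operatorname{div}b_n\ge-C$. Push Lebesgue measure on a fixed ball of initial states forward to the integral curves of $b_n$. The resulting measures have time marginals with density at most $C$.

A subsequence converges weakly to a measure $\eta$ on curves, with the same initial marginal and the same density bound. The fields $b_n$ converge in $L^1_{\rm loc}$ to $b=\vel(\cdot,\nabla_\xi u)$. For any bounded continuous field $\hat b$, the density bounds give
\[
\int\Bigl|x(t)-x(0)-\int_0^tb(s,x(s))\,ds\Bigr|\,d\eta(x)\le C\|b-\hat b\|_{L^1(\Omega)},
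\]
where $\Omega$ is a bounded region containing the graphs of the curves. Thus $\eta$-almost every curve is an integral curve of $b$. By the density bound, it lies at differentiability points of $u$ for almost all $t$, so it is a solution.

For a convex function $\phi$ on $\R^{1+d}$,
\[
\diam\partial\phi(B_\delta(P))\le C\delta^{-d}\,|D^2\phi|(B_{2\delta}(P)),
\]
where $D^2\phi$ is the locally finite Hessian measure. To see this, use the bound $\|\nabla\phi\|_{L^\infty(B_\delta)}\le C\delta^{-d-2}\|\phi\|_{L^1(B_{2\delta})}$ for convex functions \cite[Section 6.3]{eg}, after subtracting an affine function, and apply the Poincar\'e inequality twice. Take $\phi=u+C|P|^2$ and integrate over $P\in\Omega$. The density bound yields
\[
\int\frac1\delta\int_0^S\omega_\delta(t)\,dt\,d\eta\le C .
\]
By Fatou's lemma, (i) holds $\eta$-almost everywhere.

The set where a convex function on $\R^{1+d}$ has a subdifferential of dimension at least two has Hausdorff dimension at most $d-1$ \cite{aac}. The curves whose graphs meet a given ball of radius $\delta$ have $\eta$-measure at most $C\delta^d$. Covering that set by balls shows that (ii) holds $\eta$-almost everywhere. Condition (iii) follows from Rademacher's theorem. Hence a good solution starts from almost every $a$.

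If $h$ is a small fixed multiple of $\delta$, then $|\dot x(t+h)-\dot x(t)|\le C(\delta+\omega_\delta(t))$ almost everywhere. By (i), the velocity of a good solution therefore has bounded variation.

\medskip
\emph{Step 2: a solution can leave a good solution only tangentially.}
Let $x$ be good, let $t_0<S$, and put $P_0=(t_0,x(t_0))$. We claim that the velocities of all solutions through $P_0$ have the same essential limit as $t\downarrow t_0$.

If all members of $\partial u(P_0)$ have the same $\xi$-component, the claim follows from the closed graph of $\partial u$. By (iii), this covers $t_0=0$. Otherwise, (ii) shows that $\partial u(P_0)$ is a segment $[Q^-,Q^+]$. Put $m=Q^+-Q^-$.

Suppose that points approach $P_0$ from a limiting direction $e$. By \eqref{eq:mono}, every limit of their subgradients maximizes $Q\cdot e$ over the segment. The subgradients therefore tend to $Q^+$ if $e\cdot m>0$, and to $Q^-$ if $e\cdot m<0$.

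Let $v^-=\dot x(t_0-)$, and suppose that $(1,v^-)\cdot m=0$. Fix $\vartheta>0$. As $\delta\to0$, the two points
\[
\bigl(t_0-\vartheta\delta,\ x(t_0-\vartheta\delta)\bigr)\pm\frac{\delta m}{2|m|}
\]
have subgradients tending to $Q^\pm$. So $\liminf_{\delta\to0}\omega_\delta(t_0-\vartheta\delta)\ge|m|$ for every $\vartheta>0$. Fatou's lemma in $\vartheta$ gives $\Lambda(x)=\infty$, a contradiction.

We may thus label the endpoints so that $(1,v^-)\cdot m>0$. The subgradients along $x$ then tend to $Q^-$ as $t\uparrow t_0$, so $v^-=\vel(P_0,Q^-_\xi)$. Monotonicity of $\vel(P_0,\cdot)$ gives
\[
\bigl(1,\vel(P_0,Q_\xi)\bigr)\cdot m\ \ge\ (1,v^-)\cdot m>0\qquad\text{for all }Q\in[Q^-,Q^+].
\]
Consequently, for any solution $\tilde x$ through $P_0$, the product $(1,\dot{\tilde x})\cdot m$ is bounded below by a positive constant shortly after $t_0$. The subgradients along $\tilde x$ tend to $Q^+$, and $\dot{\tilde x}$ tends to $\vel(P_0,Q^+_\xi)$. This proves the claim.

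\medskip
\emph{Step 3: a backward estimate.}
For an integer $K$, let $\mathcal G_K$ be the set of solutions whose velocity has variation at most $K$. Let $X,x\in\mathcal G_K$, and let $\tilde x$ be any solution. We claim that $e=X-\tilde x$ satisfies
\begin{equation}\label{eq:back}
|e(s)|\le C_K\Bigl(|e(t)|+\int_s^t|\dot{\tilde x}-\dot x|\,|\dot e|\Bigr)\qquad(s\le t).
\end{equation}
By \eqref{eq:mono}, $\bigl(c_v(t,X,\dot X)-c_v(t,\tilde x,\dot{\tilde x})\bigr)\cdot e\ge-C|e|^2$. Define
\[
G(t)=\int_0^1c_{vv}\bigl(t,X,\vartheta\dot X+(1-\vartheta)\dot x\bigr)\,d\vartheta .
\]
Then $c_0I\le G\le CI$, and $G$ has variation at most $C(1+K)$. Replacing $\dot x$ by $\dot{\tilde x}$ changes $G$ by at most $C|\dot{\tilde x}-\dot x|$. Hence
\[
e^\top G\dot e\ge-C|e|^2-C|e|\,|\dot{\tilde x}-\dot x|\,|\dot e| .
\]
Differentiate $(e^\top Ge+\varepsilon)^{1/2}$ as a function of bounded variation, integrate, and let $\varepsilon\downarrow0$. This gives
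\[
|e(s)|\le C|e(t)|+C\int_{(s,t)}|e|\,(d\tau+|dG|)+C\int_s^t|\dot{\tilde x}-\dot x|\,|\dot e|\,d\tau .
\]
Gronwall's inequality for finite measures proves \eqref{eq:back}.

Taking $\tilde x=x$ shows that a member of $\mathcal G_K$ depends in a Lipschitz way on its position at time $S$. The set $E_K=\{x(S):x\in\mathcal G_K\}$ is closed, by Helly's selection theorem and the closed graph of $\partial u$. Extend the map $(t,x(S))\mapsto x(t)$ from $[0,S]\times E_K$ to a Lipschitz map
\[
\Psi_K:[0,S]\times\R^d\to\R^d .
\]
Let $N_K$ consist of the points of $E_K$ that are not density points of $E_K$, or at which $\Psi_K(0,\cdot)$ lacks an invertible derivative. The set $\Psi_K(0,N_K)$ is null, by the Lebesgue density theorem, Rademacher's theorem and the area formula.

\medskip
\emph{Step 4: neighboring solutions confine every other solution.}
Let $a$ lie outside $\bigcup_K\Psi_K(0,N_K)$ and have a good solution $x$. Almost every $a$ has both properties. Choose $K$ with $x\in\mathcal G_K$, and write $\Psi=\Psi_K$ and $z=x(S)$. Then $z\notin N_K$. Let $M$ be a Lipschitz constant for $\Psi$. There is $\kappa>0$ with
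\[
|\Psi(0,z')-a|\ge\kappa|z'-z|\qquad\text{for }z'\text{ near }z .
\]
For small $\varepsilon$, the Brouwer degree of $\Psi(0,\cdot)$ on $B_\varepsilon(z)$ at $a$ is $\pm1$.

Suppose that another solution $\tilde x$ starts at $a$. Let $[0,t_0]$ be the largest initial interval on which $\tilde x=x$. For small $\varepsilon$, let $t_\varepsilon$ be the first time at which $|\tilde x-x|=2M\varepsilon$. Then $t_\varepsilon\downarrow t_0$, and Step 2 gives
\[
\beta_\varepsilon:=\|\dot{\tilde x}-\dot x\|_{L^\infty(0,t_\varepsilon)}\longrightarrow0 .
\]
By (i), we can let $\varepsilon\to0$ along a sequence on which $\int_0^S\omega_{3M\varepsilon}\le C\varepsilon$.

Let $|z'-z|=\varepsilon$. Since $z$ is a density point, there is $z''\in E_K$ with $|z''-z'|=o(\varepsilon)$, uniformly in $z'$. Put $X=\Psi(\cdot,z'')\in\mathcal G_K$. Up to time $t_\varepsilon$, both $X$ and $\tilde x$ are within $2M\varepsilon$ of $x$. Therefore
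\[
\int_0^{t_\varepsilon}|\dot X-\dot{\tilde x}|\le C\int_0^S(\varepsilon+\omega_{3M\varepsilon})\le C\varepsilon .
\]
Now \eqref{eq:back} with $s=0$ gives, for every $t\le t_\varepsilon$,
\[
\tfrac12\kappa\varepsilon\le|X(0)-a|\le C_K\bigl(|\Psi(t,z')-\tilde x(t)|+o(\varepsilon)+C\beta_\varepsilon\varepsilon\bigr).
\]
For small $\varepsilon$ in our sequence, $\tilde x(t)$ thus avoids $\Psi(t,\partial B_\varepsilon(z))$ for all $t\le t_\varepsilon$. By homotopy invariance, the degree of $\Psi(t_\varepsilon,\cdot)$ on $B_\varepsilon(z)$ at $\tilde x(t_\varepsilon)$ is $\pm1$. Hence $\tilde x(t_\varepsilon)\in\Psi(t_\varepsilon,B_\varepsilon(z))$, and so $|\tilde x(t_\varepsilon)-x(t_\varepsilon)|\le M\varepsilon$. This contradicts the definition of $t_\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}
\begin{proof}
By H\"older's inequality, covering a length $l$ costs self $t$ at least $l^\alpha\Gamma(t)^{1-\alpha}$. Equality holds exactly for the speed $l\,\gamma(s-t)^{-1/(\alpha-1)}/\Gamma(t)$, as in \cite{source}. Thus optimal plans follow shortest routes, and
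\begin{equation}\label{eq:Wnet}
W(t,\xi)=\min_z\bigl[\dist(\xi,z)^\alpha\,\Gamma(t)^{1-\alpha}-\gamma(T-t)r(z)\bigr].
\end{equation}
Put $\chi=\zeta/q^{\alpha-1}$ and $\nu=-\gamma'/\gamma$. Differentiation gives
\[
\frac{\dot\chi(t)}{\chi(t)}=\nu(T-t)-\frac1{\Gamma(t)}\int_0^{T-t}\nu(s)\gamma(s)^{-\frac1{\alpha-1}}\,ds<0,
\]
because the last term is a weighted average of the strictly decreasing function $\nu$.

\emph{(a)} Let $x$ be naive, with speed $\sigma$. By \eqref{eq:gap}, $W(t,x(t))$ is absolutely continuous, and for almost every $t$ some optimal plan $y$ satisfies
\begin{equation}\label{eq:balance}
\frac d{dt}W(t,x(t))+\sigma(t)^\alpha+\langle\gamma',y\rangle_t=0 .
\end{equation}
Let its target $z_t$ have reward $\rho(t)$ and distance $l=q(t)\theta(t)$, and put $v=l/\Gamma(t)$. For $t'\le t$, the value $W(t',x(t'))$ is at most
\[
\Phi(t')=\Bigl(l+\int_{t'}^t\sigma\Bigr)^\alpha\Gamma(t')^{1-\alpha}-\gamma(T-t')\rho(t),
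\]
with equality at $t'=t$. So $\frac d{dt}W\ge\Phi'(t)$ almost everywhere. Integrating along $y$ gives
$\langle\gamma',y\rangle_t=(\alpha-1)v^\alpha(1+\dot\Gamma(t))-\gamma'(T-t)\rho(t)$.
Consequently,
\begin{equation}\label{eq:young}
\Phi'(t)+\sigma^\alpha+\langle\gamma',y\rangle_t=\sigma^\alpha-\alpha v^{\alpha-1}\sigma+(\alpha-1)v^\alpha .
\end{equation}
The left side is nonpositive by \eqref{eq:balance}. Young's inequality forces $\sigma=v=\theta|\dot q|$ and $\frac d{dt}W=\Phi'(t)$.

Define
\[
H(t,z)=\chi(t)r(z)-\frac{\dist(x(t),z)^\alpha}{q(t)^{\alpha-1}}-\int_0^t\theta^\alpha|\dot q|,
\qquad H(t)=\max_zH(t,z).
\]
By \eqref{eq:Wnet}, the maximizers are the optimal targets, and $H=-(\Gamma/q)^{\alpha-1}W-\int_0^t\theta^\alpha|\dot q|$. The identities just proved give $H'=\rho\dot\chi$ almost everywhere.

For $t<s$, we have $\dist(x(t),z)\le\dist(x(s),z)+\int_t^s\theta|\dot q|$ and $q(t)=q(s)+\int_t^s|\dot q|$. Jensen's inequality yields
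\[
\frac{\dist(x(t),z)^\alpha}{q(t)^{\alpha-1}}\le\frac{\dist(x(s),z)^\alpha}{q(s)^{\alpha-1}}+\int_t^s\theta^\alpha|\dot q| .
\]
Thus, along any path with speed $\theta|\dot q|$,
\begin{equation}\label{eq:jensen}
H(t)\ge H(s,z)+\bigl(\chi(t)-\chi(s)\bigr)r(z)\qquad(t<s).
\end{equation}
Take $z=z_s$, and apply Lemma~\ref{lem:concave} to $-H$ as a function of $-\chi$. Its derivative $\rho$ is then nonincreasing after a change on a null set. Choose the right-continuous version.

The identity $H=\chi\rho-q\theta^\alpha-\int_0^t\theta^\alpha|\dot q|$ shows that $\theta^\alpha$ has a right-continuous version of locally bounded variation. Differentiating it gives $q\,d(\theta^\alpha)=\chi\,d\rho$. Since $\chi/q=1/f_T$, this is \eqref{eq:closed}. Hence $\theta$ is nonincreasing, and the length of the trajectory is $\int_0^T\theta|\dot q|\le\theta(0)$.

Finally, any limit point $z$ of $z_t$ as $t\downarrow0$ has $r(z)\ge\rho(0)$ and $\dist(x(0),z)\le\theta(0)$. By continuity, $H(0)=\chi(0)\rho(0)-\theta(0)^\alpha$. So $z$ is optimal at time $0$, and both inequalities are equalities.

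\emph{(b)} The monotone function $\rho$ now takes at most $n+1$ values. On an interval where it is constant, so is $\theta$. For almost all $t<s$ in that interval, $z_t$ and $z_s$ have the same reward. Optimality of $z_t$ gives
\[
\dist(x(t),z_s)\ge q(t)\theta=\dist(x(s),z_s)+\int_t^s\sigma .
\]
So $x$ follows a shortest route on the interval.

For existence, consider $n+1$ options: the prizes, and standing still for reward zero. Choose an optimal option, and follow a shortest route to it with the remaining distance proportional to $q$. While doing so, the value of $H(\cdot,z)$ for this option changes exactly as $\chi$ times its reward. By \eqref{eq:jensen} and the decrease of $\chi$, only an option with a strictly smaller reward can become strictly better.

Let $t_1$ be the infimum of the times at which this happens. If there is none, continue to $T$. We use the inequality $\dist(x(t),z)\le\dist(x(s),z)+\int_t^s\sigma$ on each side of $t_1$. From the left, it shows that the current option is still optimal at $t_1$. From the right, it shows that some option with a smaller reward is also optimal there. Switch to that option and repeat. There are at most $n$ switches.

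By \eqref{eq:young}, each arc satisfies \eqref{eq:balance} for an optimal plan, so $w'\le g$ on it. The function $w$ is continuous at the switches. Also $w(T)\le w(T-)$, because the final reward is at least that of the last option. Equality therefore holds in \eqref{eq:gap}, and the trajectory is naive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}
\begin{proof}
Standing still is always available and rewards are nonnegative. By \eqref{eq:Wnet}, every naive trajectory satisfies $\zeta\rho\ge q^\alpha\theta^\alpha$ almost everywhere. Right-continuity gives
\begin{equation}\label{eq:ir}
R\ge\rho(t)\ge\theta(t)^\alpha f_T(t)\qquad(0\le t<T).
\end{equation}
Taking $t=0$ and using the length bound in Theorem~\ref{thm:net} proves (b).

For (a), if $\rho$ is constant, then $\theta$ is constant by \eqref{eq:closed}. If the trajectory ends at $z$, then $\theta\ge L$, and \eqref{eq:ir} proves necessity.

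Conversely, place a single prize $R\ge L^\alpha\max f_T$ at $z$. Along a shortest route with remaining distance $Lq(t)$, standing still is never strictly better. The construction in Theorem~\ref{thm:net}(b) therefore reaches $z$ without switching.

If the inequality is strict, $z$ is the only optimal target at time $0$. Every naive trajectory then has $\rho(0)=R$ and $\theta(0)=L$. A fall of $\rho$ to zero at a time $t$ would give $\theta(t)^\alpha=L^\alpha-R/f_T(t)<0$ by \eqref{eq:closed}. So $\rho$ is constant, and the distance $Lq(t)$ to $z$ tends to zero.
\end{proof}

\end{document}
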